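\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{A criterion for synchronization of periodic and chaotic
oscillators by weak coupling through an environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which identical oscillators can be synchronized through a
common environment by a coupling of arbitrarily small amplitude. To a
compact chain transitive set $\Lambda$ of the isolated oscillator we
attach a number $\chi$, computed from its finest dominated splitting.
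Suppose that $\Lambda$ contains no steady state and that the response
to the environment satisfies generic rank conditions. We prove that
suitably chosen weak couplings give locally stable synchronized
oscillations near $\Lambda$, for all population sizes, if and only if
$\chi\le0$. The coupling function depends on the amplitude and may be
steep. When $\Lambda$ is an attractor, the same inequality decides
whether a weak prescribed fluctuation of the environment can
synchronize almost all initial states in a trapping region. For
dissipative oscillators with three variables, the inequality fails
exactly when $\Lambda$ is hyperbolic of saddle type. If such an
oscillator has two homoclinic tangencies, we construct a single smooth
environment, with one additional variable, which gives a stable
synchronized oscillation at every small nonzero coupling strength.
\end{abstract}

\section{Introduction}

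This paper is concerned with the question of which oscillators can be
brought into synchrony by a weak signal carried by the medium around
them. The motivating example is a suspension of cells, each of which
secretes a substance and responds to its concentration. We use the
model of Katriel \cite{katriel},
\begin{equation}\label{cells}
\dot x_k=f(x_k,y),\qquad 1\le k\le n,
\end{equation}
\begin{equation}\label{env}
\dot y=g(y)+\frac{\beta}{n}\sum_{j=1}^n h(x_j,y),
\end{equation}
in which $x_k\in\R^d$ describes the $k$-th oscillator, $y\in\R^p$
describes the environment, and $f,g,h$ are $C^\infty$. For a
suspension, $h$ is the rate of secretion and $\beta$ is proportional to
the density of the cells. We assume throughout that the empty medium
has a stable state of rest: $g(0)=0$, and the eigenvalues of $g'(0)$
have negative real parts. The {\bf isolated oscillator} is
\begin{equation}\label{free}
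\dot x=F(x),\qquad F(x)=f(x,0).
\end{equation}
A {\bf synchronized oscillation} is a periodic solution of
(\ref{cells}),(\ref{env}) with $x_1=\dots=x_n$. It is the same thing as
a periodic solution of the {\bf single-oscillator system}
\begin{equation}\label{single}
\dot x=f(x,y),\qquad \dot y=g(y)+\beta h(x,y).
\end{equation}

Katriel showed that a stable limit cycle of (\ref{free}) gives rise to
a stable synchronized oscillation, for every $n$, whenever $\beta$ is
small and has the same sign as a certain integral. An unstable cycle
gives rise to an unstable one. These results come from perturbing a
given periodic orbit, so they do not cover oscillators which are
quasiperiodic or chaotic when left alone. For chaotic oscillators one
expects a threshold, since diffusive coupling has to overcome the
positive Lyapunov exponent \cite{fujisaka}. Our purpose is to find out
when there really is a threshold for coupling through an environment.

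Let $\Lambda$ be a compact invariant set of (\ref{free}). We call
$\Lambda$ {\bf weakly synchronizable} if for every $\eps>0$ there are
$\beta$ and $h$, with $\sup|\beta h|\le\eps$, for which
(\ref{cells}),(\ref{env}) has a synchronized oscillation that lies
within distance $\eps$ of $\Lambda\times\{0\}$ and is stable for every
$n$. Thus $f$ and $g$ are given, the secretion function may be chosen,
and weakness refers to its amplitude. We shall define a number
$\chi(\Lambda)$, depending only on (\ref{free}), and prove that
$$\Lambda\ \mbox{is weakly synchronizable}\iff\chi(\Lambda)\le0,$$
provided that $\Lambda$ is chain transitive, contains no steady state,
and satisfies a rank condition. The rank condition is generic even when
the environment is a single substance. Stable limit cycles lie on the
boundary $\chi=0$. Chaotic sets occur on both sides of it, so chaos in
itself is not the obstruction to synchronization.

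Several lines of earlier work are related to this. Russo and Slotine
\cite{russo} prove global synchronization through a medium when the
driven cells are contracting. Chaotic oscillators coupled through an
environment are studied by simulation and approximate stability
analysis in \cite{resmi}. It is known from examples that weak periodic
forcing can suppress chaos \cite{braiman,lima}. Small feedback can
stabilize an unstable cycle of one chaotic system \cite{ogy}, but a
feedback shared by many oscillators does not thereby stabilize the
differences between them. Weak common noise synchronizes limit cycle
oscillators \cite{teramae}, and synchronizing random compositions of
diffeomorphisms are constructed in \cite{homburg}. For hyperbolic
control systems see \cite{kawan}. We know of no earlier necessary and
sufficient condition for weak synchronization of general attractors.

The linear part of our argument is adapted from differentiable
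dynamics. There, lack of domination is used to create sinks by
unrestricted $C^1$-small perturbations \cite{mane,bdp,bb}, and the
number $\chi$ is the analogue of a formula of Bochi and Morris
\cite{bm} for products of matrices. In our problem the oscillator
cannot be altered. All perturbations must be produced by one common
signal, and in (\ref{env}) the oscillators must generate that signal
themselves, in a stable way.

Section \ref{prelim} contains the definitions and the facts we shall
quote. In section \ref{criterion} we prove the criterion, and show that
$-\chi$ is the best rate of convergence of the oscillators to one
another in the limit of weak coupling. In section \ref{global} we show
that the same criterion governs global synchronization by prescribed
weak fluctuations of the environment. In section \ref{three} we work
out the criterion for dissipative oscillators with three variables. In
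section \ref{fixed} we show that, for such oscillators, homoclinic
tangencies allow the coupling to be small together with all its
derivatives, and that two tangencies allow a single environment to be
used for all small $\beta\ne0$. Section \ref{discussion} discusses the
limits of these results.

\section{Stability, domination and controllability}\label{prelim}

All solutions of interest lie in a bounded set, so we may assume that
$f$ and its derivatives are bounded. A {\bf signal} is a continuous
function $y(t)$. With a solution of the driven equation
\begin{equation}\label{driven}
\dot x=f(x,y(t))
\end{equation}
we associate the linear equation
\begin{equation}\label{trans}
\dot w=f_x(x(t),y(t))w,
\end{equation}
its fundamental matrix $W(t)$, and the {\bf transverse exponent}
$$\lambda_\perp=\limsup_{t\to\infty}\frac1t\log\|W(t)\|,$$
which is the largest conditional Lyapunov exponent of \cite{pecora}.
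Stability of a periodic solution will mean linear stability: the
Floquet multiplier $1$ is simple, and the others lie in the open unit
disc. This implies orbital asymptotic stability.

\begin{lemma}[\cite{katriel}, Theorem 3.1]\label{kat}
A synchronized oscillation is stable for every $n$ if
\begin{enumerate}
\item[(C1)] $\lambda_\perp<0$, and
\item[(C2)] it is stable as a solution of (\ref{single}).
\end{enumerate}
If $\lambda_\perp>0$, it is unstable for every $n\ge2$.
\end{lemma}

Let $\varphi_t$ be the flow of (\ref{free}). Write $A(x)=D\varphi_1(x)$
and $A^m(x)=D\varphi_m(x)$, and let $s_1\ge\dots\ge s_d$ denote
singular values. An index $1\le i<d$ is {\bf dominated} on a compact
invariant set $\Lambda$ if there is a continuous invariant splitting
$\R^d=E_x\oplus E'_x$ over $\Lambda$, with $\dim E_x=i$, such that
$$\|A^m(x)|_{E'_x}\|\,\|(A^m(x)|_{E_x})^{-1}\|\le Ce^{-cm},
\qquad x\in\Lambda,\ m\ge0,$$
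for some $C,c>0$. Such a splitting is determined by its index, and is
therefore invariant under the whole flow (see \cite{bdv}, Appendix B).
The index $d$, with $E_x=\R^d$, is always regarded as dominated.

\begin{lemma}[\cite{bg}, Theorem A]\label{gap}
An index $i<d$ is dominated if and only if there are $C,c>0$ such that
$s_{i+1}(A^m(x))\le Ce^{-cm}s_i(A^m(x))$ for all $x\in\Lambda$ and
$m\ge0$.
\end{lemma}

From now on $\ell$ is the {\it smallest} dominated index, and
$E\oplus E'$ is the corresponding splitting. We define
\begin{equation}\label{chi}
\chi=\chi(\Lambda)=\lim_{m\to\infty}\frac1{\ell m}\,
\min_{x\in\Lambda}\log\big|\det A^m(x)|_{E_x}\big|,
\end{equation}
where the determinant is the factor by which $\ell$-dimensional volume
is multiplied. The limit exists by superadditivity. Equivalently,
$\chi$ is the minimum, over ergodic measures on $\Lambda$, of the mean
of the $\ell$ largest Lyapunov exponents. By domination,
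\begin{equation}\label{wedge}
\|\wedge^\ell A^m(x)\|\le C\big|\det A^m(x)|_{E_x}\big|.
\end{equation}

For a stable limit cycle, $E$ is the direction of the flow and
$\chi=0$. For an unstable cycle, $\chi$ is the largest Lyapunov
exponent. For a normally attracting torus carrying a linear flow,
$\chi=0$. The geometric Lorenz attractor has a dominating plane field
on which area is expanded (\cite{bdv}, Chapter 9), so it has $\chi>0$.

We also need the oscillator to be sufficiently responsive to the
environment. Let $b_i(x)=\partial f/\partial y_i(x,0)$, and let
$\mathcal V$ be the real linear span of the vector fields $\ad_F^jb_i$
($j\ge0$, $1\le i\le p$), where $\ad_Fb=[F,b]$ is the Lie bracket. The
two {\bf rank conditions} are:
\begin{enumerate}
\item[(R1)] at a point $x$: the map $V\mapsto(V(x),DV(x))$ takes
$\mathcal V$ onto $\R^d\times\R^{d\times d}$;
\item[(R2)] at a pair $x\ne\tilde x$: the map
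$V\mapsto(V(x),V(\tilde x))$ takes $\mathcal V$ onto $\R^d\times\R^d$.
\end{enumerate}
Both are generic away from steady states, already for $p=1$.

\begin{proposition}\label{generic}
There is an integer $N$, depending only on $d$, with the following
property. Given smooth $F$ and $b$, for almost every polynomial vector
field $q$ of degree at most $N$, the field $b_1=b+q$ satisfies (R1) at
all points, and (R2) at all pairs of distinct points, of $\{F\ne0\}$.
\end{proposition}

\begin{proof}
Fix $J>d^2+4d$, and take $N$ so large that polynomials of degree at
most $N$ realize arbitrary jets of order $J+1$ at any two points. If
(R1) fails at $x$, some unit linear functional $\lambda$ annihilates
the $1$-jets at $x$ of $\ad_F^j(b+q)$ for $0\le j\le J$. For fixed
$(x,\lambda)$ these are $J+1$ independent affine conditions on $q$.
Indeed, in local coordinates with $F=\partial_1$ we have
$\ad_F^jq=\partial_1^jq$, so the conditions have strictly increasing
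differential orders. The triples $(x,\lambda,q)$ satisfying them thus
form a submanifold of codimension $J+1$. This exceeds the dimension of
the space of pairs $(x,\lambda)$, so the projection of the submanifold
to the space of $q$'s has measure zero. The same argument, with
$(x,\tilde x,\lambda)$ in place of $(x,\lambda)$, applies to (R2).
\end{proof}

A {\bf pulse} of length $m\in\mathbb N$ is a smooth signal $u$ on
$[0,m]$ which vanishes near both endpoints. Its {\bf size} is
$\max(|u|+|\dot u|)$. We denote by $\Psi^u$ the time-$m$ map of
(\ref{driven}) with $y=u$. The next lemma takes the place of Franks'
lemma \cite{franks}. Deriving such statements from controllability is
an idea used in \cite{rifford}.

\begin{lemma}\label{pulse}
(i) Suppose (R1) holds at $x_0$. There is a smooth map
$(x,x',G)\mapsto u$, from a neighborhood of
$(x_0,\varphi_1(x_0),A(x_0))$ to a finite-dimensional space of pulses
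of length $1$, such that
$$\Psi^u(x)=x',\qquad D\Psi^u(x)=G,$$
and such that $u=0$ whenever $(x',G)=(\varphi_1(x),A(x))$.

\noindent(ii) Suppose (R2) holds on a compact set $Z$ of pairs. For
every $\eps>0$ there is $\delta>0$ such that, if $(z,\tilde z)\in Z$,
then any pair within $\delta$ of $(z,\tilde z)$ is sent to any pair
within $\delta$ of $(\varphi_1(z),\varphi_1(\tilde z))$ by some pulse
of length $1$ and size less than $\eps$.
\end{lemma}

\begin{proof}
By variation of constants, the derivative of
$u\mapsto\varphi_{-1}\circ\Psi^u$ at $u=0$ sends $u$ to the vector
field
$$V_u=\sum_{i=1}^p\int_0^1u_i(t)\,\varphi_t^*b_i\,dt,\qquad
\varphi_t^*b_i=(D\varphi_t)^{-1}\,b_i\circ\varphi_t .$$
A linear functional which annihilates the $1$-jets at $x_0$ of all
$V_u$ annihilates those of $\varphi_t^*b_i$ for $0\le t\le1$.
Differentiating at $t=0$, we see that it annihilates those of
$\ad_F^jb_i$, so it is zero by (R1). Hence
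$u\mapsto(\Psi^u(x_0),D\Psi^u(x_0))$ has surjective derivative at $0$.
Restrict it to a subspace on which this derivative is bijective, and
apply the inverse function theorem with $x$ as a parameter. This proves
(i). Replacing the $1$-jet by the values at two points gives (ii)
locally, and compactness makes $\delta$ uniform.
\end{proof}

\section{Criterion for synchronization by weak coupling}
\label{criterion}

A {\bf $\delta$-chain} of length $m\ge1$ is a sequence $z_0,\dots,z_m$
in $\Lambda$ with $|z_{j+1}-\varphi_1(z_j)|<\delta$. The set $\Lambda$
is {\bf chain transitive} if, for every $\delta>0$, any point of
$\Lambda$ can be joined to any other by a $\delta$-chain. By
compactness, the length needed is then bounded in terms of $\delta$.
The $\omega$-limit set of any bounded solution is chain transitive.

\begin{assumption}\label{main}
$\Lambda$ is chain transitive and contains no zero of $F$, and (R1)
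holds at each of its points.
\end{assumption}

\begin{theorem}\label{crit}
Let $\Lambda$ be a compact invariant set of (\ref{free}).

\noindent(i) For every $\eta>0$ there is $\eps>0$ such that
$\lambda_\perp\ge\chi-\eta$ for every solution of (\ref{driven}) for
which $(x(t),y(t))$ stays within $\eps$ of $\Lambda\times\{0\}$. In
particular, if $\chi>0$, all synchronized oscillations sufficiently
close to $\Lambda\times\{0\}$ are unstable for $n\ge2$, whatever $g$,
$h$ and $\beta$ may be.

\noindent(ii) Suppose Assumption \ref{main} holds and $\chi\le0$. For
every $\beta\ne0$ and $\eps>0$ there is a smooth compactly supported
$h$, with $|h|\le1$, such that (\ref{cells}),(\ref{env}) has a
synchronized oscillation within $\eps$ of $\Lambda\times\{0\}$ which is
stable for every $n$ and has $\lambda_\perp<\chi$.

\noindent Thus, under Assumption \ref{main}, $\Lambda$ is weakly
synchronizable if and only if $\chi\le0$.
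\end{theorem}

In the situation of (ii), the two parts together say that the infimum
of the attainable transverse exponents tends to $\chi$ as $\eps\to0$.
When $\chi<0$, nearby oscillators can therefore be made to approach
each other at an asymptotic rate which does not vanish with the
coupling. Near a stable limit cycle this is impossible.

The function $h$ in (ii) may have large derivatives. These do not
appear in (\ref{trans}), so they play no part in drawing the
oscillators together. They only serve to sustain a weak periodic
signal, and it is the signal that synchronizes. This is also why no
choice of $h$ can overcome the obstruction in (i).

We use two lemmas. The first is the standard cone argument.

\begin{lemma}\label{cone}
Let $\eta>0$. There are an integer $\tau$, a number $\delta>0$, and a
continuous extension of $E\oplus E'$ to a compact neighborhood $U$ of
$\Lambda$, such that the cones
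$$\mathcal C_x=\{v+v':\ v\in E_x,\ v'\in E'_x,\ |v'|\le|v|\}$$
have the following property. If $x,x'\in U$,
$|x'-\varphi_\tau(x)|<\delta$ and $\|M-A^\tau(x)\|<\delta$, then
$M\mathcal C_x\subset\mathcal C_{x'}$, and $M$ multiplies volume on
every $\ell$-plane in $\mathcal C_x$ by at least
$e^{\ell(\chi-\eta)\tau}$.
\end{lemma}

\begin{proof}
An $\ell$-plane in $\mathcal C_x$ projects onto $E_x$ along $E'_x$ with
Jacobian bounded above and away from zero. By (\ref{chi}) and
domination we can therefore fix $\tau$ so that, for $x\in\Lambda$, the
matrix $A^\tau(x)$ multiplies volume on these planes by at least
$2e^{\ell(\chi-\eta)\tau}$ and maps $\mathcal C_x$ into the narrower
cone $|v'|\le|v|/2$. Extend the splitting continuously to a
neighborhood. By compactness, the weaker inequalities of the statement
hold when $U$ and $\delta$ are small.
\end{proof}

Fix a point $o\in\Lambda$. A {\bf $\delta$-loop} is a $\delta$-chain
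with $z_0=z_m=o$, together with matrices $G_0,\dots,G_{m-1}$ such that
$\|G_j-A(z_j)\|<\delta$. Its {\bf product} is $G_{m-1}\cdots G_0$. In
the following proof, the first step is a form of an argument of
Ma\~n\'e \cite{mane} and Bochi and Viana \cite{bv}, and the second uses
the products $PRP$ of Bochi and Morris \cite{bm}.

\begin{lemma}\label{loop}
If $\Lambda$ is chain transitive, then for every $\delta>0$ there is a
$\delta$-loop whose length $m$ and product $P$ satisfy
$\|P\|<e^{\chi m}$.
\end{lemma}

\begin{proof}
We take $\delta$ so small that all matrices $G_j$ which can occur have
uniformly bounded inverses.

{\it Step 1.} Let $1\le i<\ell$. We claim that for all subspaces $X,Y$
of dimensions $i$ and $d-i$ there is a $\delta$-loop, of length bounded
independently of $X,Y$, whose product $R$ satisfies
$RX\cap Y\ne\{0\}$.

It is enough to achieve this, for all $X,Y$, along one fixed orbit
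segment, since its ends can be joined to $o$ by fixed chains. Let
$\theta>0$ be small and put $c=\theta^2$. As $i$ is not dominated,
Lemma \ref{gap} gives arbitrarily large $m$ and points $x\in\Lambda$
with $s_{i+1}\ge e^{-cm}s_i$, where the singular values are those of
$A^m(x)$. Fix such $x$ and $m\ge2$ with $e^{2c-cm}\le\theta^2$. By the
minimax characterization of singular values, there are unit vectors
$v\in X$ and $w\in A^m(x)^{-1}Y$ whose images $v_j=A^j(x)v$,
$w_j=A^j(x)w$ satisfy
$$|v_m|\le s_i\le e^{cm}s_{i+1}\le e^{cm}|w_m|.$$
We shall find lines $L_0=\R v,L_1,\dots,L_m=\R w_m$ such that the angle
between $A(\varphi_j(x))L_j$ and $L_{j+1}$ is at most $C\theta$, with
$C$ depending only on bounds for $A^{\pm1}$. Composing each
$A(\varphi_j(x))$ with a rotation through this angle then proves the
claim, if $\theta$ is small compared with $\delta$.

If $\sin\angle(v_j,w_j)<\theta$ for some $1\le j\le m$, follow the
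lines of the $v$'s up to time $j-1$ and those of the $w$'s from time
$j$ on. Otherwise put
$$\xi_j=e^{-2c(j-1)}v_j+\theta w_j,\qquad1\le j\le m,$$
so that $|\xi_j|\ge\theta e^{-2c(j-1)}|v_j|$. Then
$|\xi_1-v_1|\le C\theta|v_1|$, and for $1\le j<m$,
$$|A(\varphi_j(x))\xi_j-\xi_{j+1}|=(e^{2c}-1)e^{-2cj}|v_{j+1}|
\le3\theta|\xi_{j+1}|.$$
Finally $|\xi_m-\theta w_m|\le e^{2c-cm}|w_m|\le\theta|\theta w_m|$.
The lines $L_j=\R\xi_j$, $1\le j<m$, are thus as required.

{\it Step 2.} To a $\delta$-loop of length $m$ and product $P$
associate the vector with components $m^{-1}\log\|\wedge^iP\|$,
$1\le i\le\ell$. Let $\Omega$ be the set of limit points $\gamma$ of
these vectors, as $m\to\infty$, which satisfy
$\gamma_\ell\le\ell\chi$. It is compact. It is nonempty by
(\ref{wedge}), because orbit segments which realize the minimum in
(\ref{chi}) can be completed to loops by chains of bounded length.

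Choose $\gamma\in\Omega$ minimizing $\gamma_1+\dots+\gamma_\ell$, and a
sequence of loops which gives it. With $\gamma_0=0$, the numbers
$$\mu_i=\gamma_i-\gamma_{i-1}=\lim m^{-1}\log s_i(P)$$
are nonincreasing in $i$. Suppose $\mu_i>\mu_{i+1}$ for some $i<\ell$.
For $P$ in the sequence, let $X$ be spanned by its first $i$ left
singular vectors and $Y$ by its last $d-i$ right singular vectors, and
take $R$ from Step 1. The singular value decomposition gives
$\wedge^iP=Q+Q'$, with $Q$ of rank one and
$$\|Q\|=\|\wedge^iP\|,\qquad
\|Q'\|=\|\wedge^iP\|\,s_{i+1}(P)/s_i(P).$$
The operator $Q(\wedge^iR)Q$ contains as a factor the determinant of
the orthogonal projection from $RX$ to $Y^\perp$, so it vanishes. Hence
$$\|\wedge^i(PRP)\|\le C\|\wedge^iP\|^2\,s_{i+1}(P)/s_i(P),$$
while $\|\wedge^j(PRP)\|\le C\|\wedge^jP\|^2$ for all $j$, with $C$
independent of $P$. Now $PRP$ is the product of a $\delta$-loop of
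length $2m+O(1)$. Passing to a subsequence, we obtain
$\gamma'\in\Omega$ with $\gamma'_j\le\gamma_j$ for all $j$ and
$\gamma'_i\le\gamma_i-(\mu_i-\mu_{i+1})/2$. This contradicts
minimality. Therefore $\mu_1=\dots=\mu_\ell$, and
$\gamma_1=\gamma_\ell/\ell\le\chi$.

{\it Step 3.} Apply Step 2 with $\delta/2$, and multiply all the $G_j$
by $e^{-\kappa}$, where $\kappa>0$ is so small that we still have
$\delta$-loops. Along the resulting sequence,
$\lim m^{-1}\log\|P\|\le\chi-\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
(i) For small $\eps$, Lemma \ref{cone} applies to the points
$x(j\tau)$, $x((j+1)\tau)$ and the transition matrix of (\ref{trans})
between these times. Following one $\ell$-plane in the initial cone, we
get $\|W(j\tau)\|^\ell\ge e^{\ell(\chi-\eta)j\tau}$ for all $j$. The
statement on instability follows from Lemma \ref{kat}.

(ii) We construct a periodic signal which satisfies (C1), and then a
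function $h$ which produces this signal and satisfies (C2).

{\it The signal.} By Lemma \ref{pulse}(i) and compactness, each step of
a $\delta$-loop is realized by a pulse with $\Psi^u(z_j)=z_{j+1}$ and
$D\Psi^u(z_j)=G_j$, whose size tends to zero with $\delta$, uniformly.
Joining these pulses along the loop of Lemma \ref{loop}, we get a pulse
$u$ of arbitrarily small size, and of some length $m$, with
\begin{equation}\label{sink}
\Psi^u(o)=o,\qquad\|D\Psi^u(o)\|<e^{\chi m}\le1.
\end{equation}
Extend $u$ periodically. The response $x(t)$ starting at $o$ is
$m$-periodic and has $\lambda_\perp<\chi$. It lies in $\Lambda$ at
integer times, so $\zeta(t)=(x(t),u(t))$ is as close to
$\Lambda\times\{0\}$ as we wish.

{\it Removal of self-intersections.} Since $F\ne0$ on $\Lambda$, there
is $r\in(0,\frac12)$ such that all solutions of (\ref{driven})
sufficiently near $\Lambda\times\{0\}$ have $\dot x\ne0$ and
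$x(s)\ne x(t)$ for $0<|s-t|\le r$. The argument of Lemma \ref{pulse}
shows that the linear control system
\begin{equation}\label{control}
\dot w=f_xw+f_yz,
\end{equation}
with control $z$, is controllable on every interval of length $r/2$
along orbits in $\Lambda\times\{0\}$. By compactness and continuity of
the controllability Gramian, the same is true along $\zeta$ if $u$ is
small enough. This has the following consequence.

\medskip
\noindent$(*)$ For each $s$, (\ref{control}) has a smooth solution
$(w,z)$ along $\zeta$ which vanishes outside $(s-r,s+r)$ and takes any
prescribed value at $s$.
\medskip

\noindent Indeed, start with a bump function supported in
$(s-r/2,s+r/2)$ having the required value $z(s)$. Add a control in
$(s-r,s-r/2)$ to adjust $w(s)$, and one in $(s+r/2,s+r)$ to return $w$
to zero.

By (\ref{sink}), the periodic response depends smoothly on the
$m$-periodic signal. By $(*)$, the derivative of $\zeta(s)-\zeta(t)$
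with respect to the signal is onto $\R^{d+p}$ whenever $s,t$ are at
distance at least $r$ in $\R/m\mathbb Z$. These pairs form a compact
set, so a finite-dimensional family of smooth periodic variations
suffices for all of them. We have $d\ge2$, since $\Lambda$ contains no
steady state, and hence $d+p>2$. By Sard's theorem, for almost every
small variation in the family the equation $\zeta(s)=\zeta(t)$ has no
solution among these pairs. After such a variation, $\zeta$ is an
embedding of $\R/m\mathbb Z$, the signal is still $C^1$-small, and we
still have $\lambda_\perp<\chi$.

{\it The secretion function.} Put $a(t)=\dot u-g(u)$. We may assume
$|a|\le|\beta|/2$. The curve $\zeta$ solves (\ref{single}) if
$\beta h(\zeta(t))=a(t)$. The matrix $K(t)=\beta Dh(\zeta(t))$ must
then satisfy $K\dot\zeta=\dot a$, and the linearization of
(\ref{single}) is
$$\dot\xi=(J+BK)\xi,\qquad
J=\begin{pmatrix}f_x&f_y\\0&g'(u)\end{pmatrix},\quad
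B=\begin{pmatrix}0\\I\end{pmatrix}.$$
Let $K_0=\dot a\,\dot\zeta^{T}/|\dot\zeta|^2$. The system
$\dot\xi=J\xi+Bv$ is controllable, by $(*)$ with $v=\dot z-g'(u)z$.
Hence so is $\dot\xi=(J+BK_0)\xi+Bv$. The latter has the solution
$\xi=\dot\zeta$, $v=0$, so it induces a controllable system on the
quotient spaces $\R^{d+p}/\R\dot\zeta(t)$. These form an orientable
bundle over a circle, and thus have a smooth periodic frame.

A controllable periodic linear system admits a periodic linear feedback
which puts all its multipliers in the open unit disc \cite{brunovsky},
and by approximation the feedback can be taken smooth. Applying this in
the quotient, we get a smooth periodic $K_1(t)$ with $K_1\dot\zeta=0$
such that, for $K=K_0+K_1$, the multiplier $1$ of $\dot\xi=(J+BK)\xi$
is simple and all the others lie in the open unit disc.

On a tubular neighborhood of $\zeta$ define
$$\beta h(\zeta(t)+\nu)=\rho(|\nu|)\,\big(a(t)+K(t)\nu\big),
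\qquad\nu\perp\dot\zeta(t),$$
where $0\le\rho\le1$ is a cutoff function equal to $1$ near $0$, and
put $h=0$ elsewhere. If the support of $\rho$ is small, $h$ is smooth
and $|h|\le1$. Along $\zeta$ we have $\beta h=a$ and $\beta Dh=K$, so
(C2) holds. Condition (C1) holds because $\lambda_\perp<\chi\le0$, and
Lemma \ref{kat} completes the proof.
\end{proof}

\section{Synchronization of oscillators in a weakly fluctuating
environment}\label{global}

Theorem \ref{crit} concerns oscillators which start close to each
other. We now allow arbitrary initial states. In this section $y(t)$ is
prescribed from outside, so that only (\ref{cells}) is involved.

\begin{assumption}\label{attr}
Assumption \ref{main} holds, and (R2) holds at all pairs of distinct
points of $\Lambda$. Moreover,
$\Lambda=\bigcap_{t\ge0}\varphi_t(\mathcal K)$, where $\mathcal K$ is a
compact region with smooth boundary, along which $F$ points strictly
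inward.
\end{assumption}

\begin{theorem}\label{glob}
Suppose Assumption \ref{attr} holds.

\noindent(i) If $\chi\le0$, then for every $\eps>0$ there are pulses
$u_1,\dots,u_M$ of size less than $\eps$, and constants $C,c>0$, with
the following property. Let $y$ be a concatenation of pulses drawn
independently and uniformly from this list. For every $n$ and all
initial states in $\mathcal K$, the diameter
$\Delta(t)=\max_{j,k}|x_j(t)-x_k(t)|$ tends to zero almost surely, and
$$\mathbb E\,\Delta(t)\le Cne^{-ct}.$$

\noindent(ii) If $\chi>0$, there is $\eps>0$ such that, for every
signal with $|y|\le\eps$ and every $x_1(0)\in\mathcal K$, the set of
$x_2(0)\in\mathcal K$ for which $|x_2(t)-x_1(t)|\to0$ has measure zero.
\end{theorem}

In case (i) the time needed to reach a given accuracy is $O(\log n)$.
By Fubini's theorem, almost every realization of $y$ synchronizes
almost every initial state, for all $n$ at once. So there is no
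intermediate behavior: either arbitrarily weak signals can synchronize
almost all initial states, or every sufficiently weak signal
synchronizes almost none.

\begin{proof}[Proof of Theorem \ref{glob}]
We take $\eps$ so small that $\mathcal K$ is forward invariant under
all signals with $|y|\le\eps$.

(i) All pulses below have size less than $\eps$. Let $u_0$ be a pulse
satisfying (\ref{sink}), and let $\mathcal B\subset\mathcal K$ be an
open ball about $o$ on which $\Psi^{u_0}$ is a contraction. We claim
that {\it for each $x\in\mathcal K$, some pulse sends both $o$ and $x$
into $\mathcal B$.}

By chain transitivity and Lemma \ref{pulse}(i), every $z\in\Lambda$ is
sent to $o$ by a pulse of uniformly bounded length. By Gronwall's
inequality there is $r>0$, independent of $z$, such that this pulse
sends the ball of radius $r$ about $z$ into $\mathcal B$. It is thus
enough to bring the two points within distance $r$ of each other, with
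the first in $\Lambda$.

Take $\delta<r/2$ from Lemma \ref{pulse}(ii), for the set of pairs in
$\Lambda$ at distance at least $r/2$, measuring distances between pairs
in the maximum norm. Apply the zero signal until the image of $x$ is
within $\delta$ of a point $\tilde z\in\Lambda$. The image of $o$ is
then a point $z\in\Lambda$. If $|z-\tilde z|<r/2$ we are done.
Otherwise, join $z$ and $\tilde z$ to $o$ by $\delta$-chains of the
same length. By Lemma \ref{pulse}(ii), the pair can be made to follow
these chains until its separation first falls below $r/2$, which
happens at the latest at their end.

Chains of the same length do exist. Take a closed chain
$z_0,\dots,z_N$ at $o$ with very small jumps, repeating it if necessary
to make $N$ large. The points $\varphi_{-j/N}(z_j)$, followed by $o$,
form a closed $\delta$-chain of length $N+1$. Combining these two
chains gives closed $\delta$-chains of all large lengths, which can be
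appended as needed. This proves the claim.

By compactness there are pulses $v_1,\dots,v_M$, each sending $o$ into
$\mathcal B$, such that every point of $\mathcal K$ is sent into
$\mathcal B$ by at least one of them. Let
$\mathcal B'\subset\mathcal B$ be a ball about $o$ which all of them
send into $\mathcal B$. Let $u_i$ consist of $v_i$ followed by $L$
copies of $u_0$. For large $L$:
\begin{enumerate}
\item[(a)] each $\Psi^{u_i}$ maps $\mathcal B'$ into itself, with
Lipschitz constant at most $\frac12$;
\item[(b)] each point of $\mathcal K$ is mapped into $\mathcal B'$ by
at least one $\Psi^{u_i}$.
\end{enumerate}
The probability that some oscillator is outside $\mathcal B'$ after $N$
pulses is therefore at most $n(1-1/M)^N$. Once all are in
$\mathcal B'$, each further pulse at least halves $\Delta$, and during
a pulse $\Delta$ grows by at most a bounded factor. This gives almost
sure convergence. If $m_1$ is the greatest length of the $u_i$ and
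$N=\lfloor t/(2m_1)\rfloor$, at least $2N$ pulses are complete at time
$t$. Hence
$$\mathbb E\,\Delta(t)\le C2^{-N}+Cn(1-1/M)^N,$$
which proves (i).

(ii) Apply Lemma \ref{cone} with $\eta=\chi/2$. For a large fixed $T$,
the set $\varphi_T(\mathcal K)$ lies in the interior of $U$. Comparing
$x_1(t)$ with $\varphi_T(x_1(t-T))$, we see that $x_1(t)\in U$ for
$t\ge T$, if $\eps$ is small. Put $z_j=x_1(j\tau)$, and let $\Psi_j$ be
the solution map of (\ref{driven}) from time $j\tau$ to time
$(j+1)\tau$. For small $\eps$ and $r$, and for $j\tau\ge T$, we have
$|z_{j+1}-\varphi_\tau(z_j)|<\delta$, and $D\Psi_j$ is within $\delta$
of $A^\tau(z_j)$ throughout the closed ball of radius $r$ about $z_j$.

For $m\tau\ge T$, let $S_m$ be the compact set of states at time
$m\tau$ whose images lie in these balls for all $j\ge m$. The set in
the statement is covered by diffeomorphic copies of the $S_m$, so it is
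enough to show that each $S_m$ has measure zero.

Let $\Pi$ be an affine plane parallel to $E_{z_m}$. Let
$\Theta_j:\Pi\to E_{z_j}$ be $\Psi_{j-1}\circ\dots\circ\Psi_m$,
followed by projection along $E'_{z_j}$. The difference of two points
of $S_m\cap\Pi$ lies in $\mathcal C_{z_m}$. At each step it is
multiplied by an average of derivatives over a segment in the ball, so
it stays in the cones. Hence $\Theta_j$ is injective on $S_m\cap\Pi$.
On this set its Jacobian is at least a positive constant times
$e^{\ell\chi\tau(j-m)/2}$, while its image has diameter bounded
independently of $j$. By the change of variables formula,
$S_m\cap\Pi$ has measure zero in $\Pi$. Fubini's theorem finishes the
proof.
\end{proof}

\section{Application to dissipative oscillators with three variables}
\label{three}

Let $d=3$. A compact invariant set without steady states is
{\bf hyperbolic of saddle type} if it has an invariant splitting into
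lines $E^u\oplus\R F\oplus E^s$, with $E^u$ uniformly expanded and
$E^s$ uniformly contracted. By a {\bf basic set} we mean such a set
$\Gamma$ which is transitive and locally maximal, for example a saddle
cycle or a suspended horseshoe. An orbit $O$ outside $\Gamma$ which
tends to $\Gamma$ in both directions of time lies on a stable surface
and on an unstable surface of $\Gamma$. We call $O$ a
{\bf tangency orbit} if these surfaces are tangent along it.

\begin{proposition}\label{dim3}
Let $d=3$, and suppose that $F\ne0$ and $\dv F<0$ on $\Lambda$.

\noindent(i) $\chi>0$ if and only if $\Lambda$ is hyperbolic of saddle
type.

\noindent(ii) If $\Lambda$ contains a basic set together with a
tangency orbit, then
$$\chi=\frac13\min_\mu\int\dv F\,d\mu<0,$$
the minimum being over invariant probability measures on $\Lambda$.
\end{proposition}

\begin{proof}
(i) On a set of saddle type, $\ell=1$ and $E=E^u$, so $\chi>0$.
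Conversely, let $\chi>0$. Since volume is contracted, $\ell\ne3$. Note
that $|D\varphi_t(x)F(x)|=|F(\varphi_t(x))|$ is bounded above and away
from zero. If $\ell=1$, then $E$ is uniformly expanded, which forces
$F\in E'$. Area on $E'$ is uniformly contracted, hence so is the line
bundle $E'/\R F$. Summing a geometric series gives an invariant line in
$E'$ complementary to $F$, and this is $E^s$. If $\ell=2$, then area on
$E$ is uniformly expanded, so $E'$ is uniformly contracted. Looking
backward in time, we get $F\in E$. Now $E/\R F$ is uniformly expanded,
and we obtain $E^u$ in the same way.

(ii) Let $\Pi$ be the common tangent plane along the tangency orbit.
Its vectors have bounded images in both directions of time. It
approaches $E^s\oplus\R F$ as $t\to\infty$, and $E^u\oplus\R F$ as
$t\to-\infty$. Suppose that the index $1$ is dominated. On $\Gamma$ we
must have $E=E^u$ and $E'=E^s\oplus\R F$. Boundedness in forward time
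gives $\Pi=E'$, and letting $t\to-\infty$ contradicts the continuity of
$E'$. Reversing time excludes the index $2$. So $\ell=3$, and the
formula follows from (\ref{chi}) and Liouville's formula.
\end{proof}

\begin{corollary}
Let $d=3$ and $\dv F<0$ on $\Lambda$. Under Assumption \ref{main},
$\Lambda$ is weakly synchronizable if and only if it is not hyperbolic
of saddle type. Under Assumption \ref{attr}, the same condition is
necessary and sufficient for the conclusion of Theorem \ref{glob}(i).
\end{corollary}

Among the chaotic attractors covered by the corollary, only the
uniformly hyperbolic ones resist weak synchronization. For a concrete
value, suppose that $\dv F=-D<0$ is constant and that $\Lambda$
contains a basic set with a tangency orbit. Then $\chi=-D/3$, however
large the positive Lyapunov exponents on $\Lambda$ may be.

\section{Synchronization of chaotic oscillators through a fixed
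environment}\label{fixed}

In \cite{katriel} the functions $g,h$ are held fixed as $\beta\to0$, so
the coupling becomes small together with all its derivatives. We now
obtain synchronization in this stricter sense, without assuming that
(\ref{free}) has a stable cycle. The mechanism is the classical birth
of sinks near a tangency \cite{palis}, which must here be arranged for
(C1) and (C2) at the same time. Tangency orbits are not exceptional:
Newhouse \cite{newhouse} showed that a horseshoe can continue to have
them under all $C^2$-small perturbations.

\begin{theorem}\label{smooth}
Let $d=3$.

\noindent(i) Let $O$ be a tangency orbit of a basic set $\Gamma$ on
which $\dv F<0$, and suppose (R1) holds at a point $x_0\in O$. There
are smooth functions $H_j:\R^3\to\R^p$, supported in one compact set
and tending to zero with all derivatives, such that for
$\beta h(x,y)=H_j(x)$ the system (\ref{cells}),(\ref{env}) has a
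synchronized oscillation which is stable for every $n$.

\noindent(ii) Suppose there are two distinct such orbits $O_1,O_2$,
both disjoint from $\Gamma_1\cup\Gamma_2$, where $\Gamma_1,\Gamma_2$
are their basic sets (which may coincide). Then there is one smooth
compactly supported function $h(x,s)$, $s\in\R$, such that
\begin{equation}\label{two}
\dot x_k=f(x_k,y),\qquad
\dot y=g(y)+\frac\beta n\sum_{j=1}^nh(x_j,s),\qquad
\dot s=-s+\beta
\end{equation}
has, for every $0<|\beta|\le1$, a synchronized oscillation which is
stable for every $n$.
\end{theorem}

System (\ref{two}) is of the form (\ref{cells}),(\ref{env}), with
environment $(y,s)$. The additional substance $s$ is secreted at a
constant rate. Its level therefore reports the density of the cells,
and regulates their secretion of $y$.

\begin{proof}[Proof of Theorem \ref{smooth}]
(i) Let $\Sigma$ be a plane through $x_0$ transverse to $F$, and let
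$e$ be a unit vector in $\Sigma$ tangent to the stable and unstable
surfaces. Choose a closed disc $\mathcal D\subset\Sigma$ about $x_0$ so
small that
$$V=\{\varphi_t(a):\ a\in\mathcal D,\ 0\le t\le1\}$$
is an embedded flow box which meets $\Gamma\cup O$ only in the segment
through $x_0$. Fix a small neighborhood $\mathcal N$ of $\Gamma$,
disjoint from $V$, on which $\dv F$ is bounded above by a negative
constant and to which the stable and unstable cone fields extend.

Take a short arc in $\Sigma$ through $x_0$, transverse to $e$. By the
inclination lemma, its forward images contain arcs close to local
unstable manifolds of $\Gamma$, and its backward images contain arcs
close to local stable manifolds, modulo the direction of the flow.
Since $\Gamma$ is transitive, an arc of the first kind is joined to an
arc of the second by an orbit in $\mathcal N$. Shrinking the original
arc, we obtain $a_j,c_j\in\Sigma$ and times $T_j$ with
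$$a_j,c_j\to x_0,\qquad T_j\to\infty,\qquad\varphi_{T_j}(c_j)=a_j.$$
The orbit of $c_j$ follows $O$ into $\mathcal N$, stays there for all
but a bounded time, and follows $O$ back to $a_j$. It avoids $V$ for
$1<t<T_j$.

Let $M_j$ be the derivative at $c_j$ of the return map to $\Sigma$
along this orbit. By Liouville's formula, $\det M_j\to0$. If unit
vectors $v_j$ converge to a vector other than $\pm e$, their images
enter the unstable cone after a bounded time, so $|M_jv_j|\to\infty$.
In the same way, $|M_j^{-1}v_j|\to\infty$. It follows that
$s_1(M_j)\to\infty$ and $s_2(M_j)\to0$, and that the most contracted
directions of both $M_j$ and $M_j^{-1}$ tend to $\R e$. Along a
subsequence, $M_j/\|M_j\|$ therefore converges to a matrix whose kernel
and image are both $\R e$. If $R_\theta$ denotes rotation through
$\theta$, this gives
$$\operatorname{tr}(M_jR_\theta)/\|M_j\|\to\pm\sin\theta$$
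uniformly in $\theta$. Hence there are $\theta_j\to0$ with
$\operatorname{tr}(M_jR_{\theta_j})=0$. Both eigenvalues of
$M_jR_{\theta_j}$ then have modulus $|\det M_j|^{1/2}$, which tends to
zero.

For $a\in\Sigma$ put $\kappa_j(a)=c_j+R_{\theta_j}(a-a_j)$. Let $L_j$
be the linear map of $\R^3$ which equals $R_{\theta_j}$ on vectors
parallel to $\Sigma$ and sends $F(a_j)$ to $F(c_j)$. Both $\kappa_j$
and $L_j$ tend to the identity. If $\mathcal D$ was chosen small
enough, Lemma \ref{pulse}(i) gives, for large $j$, pulses $u=u_{j,a}$
depending smoothly on $a\in\mathcal D$ such that
$$\Psi^u(a)=\varphi_1(\kappa_j(a)),\qquad
D\Psi^u(a)=(1-1/j)\,A(\kappa_j(a))L_j.$$
As $j\to\infty$ these pulses tend to zero with all derivatives in
$(t,a)$. The corresponding solutions $X_j(t,a)$ of (\ref{driven}), with
$X_j(0,a)=a$, converge smoothly to $\varphi_t(a)$. So $X_j$ embeds
$[0,1]\times\mathcal D$ for large $j$. Let $\rho$ be a cutoff function
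supported in the interior of $\mathcal D$ and equal to $1$ near $x_0$.
Define
$$H_j(X_j(t,a))=\rho(a)\,\big(\dot u_{j,a}(t)-g(u_{j,a}(t))\big),$$
and $H_j=0$ elsewhere. For large $j$ this function is smooth and
supported in the interior of $V$, and $H_j\to0$ with all derivatives.

Take $\beta h=H_j$ in (\ref{single}). For $a$ near $a_j$, the solution
starting at $(a,0)$ is $(X_j(t,a),u_{j,a}(t))$ up to time $1$. After
that it is $(\varphi_t(\kappa_j(a)),0)$, until it returns to $\Sigma$
near $a_j$. Thus $(a_j,0)$ is a fixed point of the return map to
$\Sigma\times\R^p$, and $\Sigma\times\{0\}$ is locally invariant. The
derivative of the return map is block triangular. One diagonal block is
$M_jR_{\theta_j}$, and the other is $e^{(T_j-1)g'(0)}$ times a bounded
matrix. Hence (C2) holds for large $j$.

The monodromy matrix of (\ref{trans}) is
$(1-1/j)D\varphi_{T_j}(c_j)L_j$. The matrix $D\varphi_{T_j}(c_j)L_j$
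fixes $F(a_j)$, and induces $M_jR_{\theta_j}$ on the quotient by this
vector. The spectral radius of the monodromy is therefore $1-1/j$, so
(C1) holds. Lemma \ref{kat} gives (i).

(ii) Carry out this construction for $O_1$ and for $O_2$, with disjoint
boxes. We can choose the box for each orbit disjoint from the other
orbit and its basic set. For small $\mathcal N$ and large $j$, the
periodic solutions built from each orbit then avoid the other box.

For $i\ge0$, let $\rho_i(s)$ be a smooth function supported in
$2^{-i-1}<|s|<2^{-i+1}$ and equal to $1$ for
$2^{-i-1/2}\le|s|\le2^{-i+1/2}$. Let $H^{(i)}$ be one of the functions
obtained in (i), from $O_1$ if $i$ is even and from $O_2$ if $i$ is
odd. Take it so far along its sequence that the $i$-th term of
$$h(x,s)=\sum_{i=0}^\infty\frac{\rho_i(s)}{s}\,H^{(i)}(x)$$
has $C^i$ norm at most $2^{-i}$. Then $h$ is smooth and compactly
supported.

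Given $0<|\beta|\le1$, choose $i$ with $\rho_i(\beta)=1$. All other
$\rho$'s with index of the same parity vanish at $\beta$. So
$\beta h(x,\beta)$ differs from $H^{(i)}(x)$ only in the other box, and
agrees with it near the periodic orbit belonging to $H^{(i)}$. This
orbit, together with $s\equiv\beta$, is a synchronized oscillation of
(\ref{two}). Equation (\ref{trans}) is unchanged, and the equation for
$s$ only adds the multiplier $e^{-T}$, where $T$ is the period. Thus
(C1) and (C2) hold.
\end{proof}

\section{Discussion}\label{discussion}

Under our assumptions, the possibility of weak synchronization through
an environment is a property of the isolated oscillator alone. The only
obstruction is a dominating bundle on which volume is uniformly
expanded. When it is absent, a weak common signal can turn expanding
directions into contracting ones, and it does so for all the
oscillators at once. Diffusive coupling vanishes on the synchronized
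state and cannot change the motion there. An environment can, and this
is why the usual threshold argument does not apply to it.

The positive results assert that suitable couplings and signals exist.
They do not say that a given secretion function synchronizes a given
chaotic oscillator. The periods may be long, the basins in Theorems
\ref{crit} and \ref{smooth} may be small, and we have not estimated how
the constants in Theorem \ref{glob} depend on $\eps$. The negative
result in Theorem \ref{crit}(i), on the other hand, holds for every
environment and needs no rank condition.

Three questions remain open. The first is whether the criterion extends
to sets containing steady states, for which we have proved only its
necessity. The second is to characterize the sets which can be
synchronized by couplings that are small with all their derivatives;
Theorem \ref{smooth} gives a sufficient condition. The third is whether
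the global synchronization of Theorem \ref{glob}, which uses a
prescribed signal, can be produced by the oscillators themselves
through a single decaying substance.

\end{document}
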